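# Leaky Instruments without Linearity: Sharp Bounds and a $\pi^2/6$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Candidate instruments often have some direct effect on the outcome. Watson et al. (2024) bound causal effects in linear models when this leakage is limited, and ask whether a budget on conditional mutual information could replace linearity. We answer their question for finitely many treatment levels, arbitrary instruments and bounded outcomes. The proposed budget turns out to discard the instrument: its bounds are either empty or those available with no instrument at all. The same quantity evaluated under intervention is informative. We derive its sharp bounds and give confidence limits that are valid in finite samples. Our main result concerns the exponential growth of the problem with the number of treatment levels. Separate latent explanations of the individual levels can always be merged into one causal model, preserving each counterfactual distribution, at a total cost of at most $\pi^2/6$ nats. For a fixed outcome alphabet, bounds that are valid and sharp up to this slack can therefore be computed in polynomial time. The constant is optimal, and achieving any smaller one is NP-hard. For the least leakage compatible with the data, the corresponding constant is exactly one nat.

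## 1 Introduction

An instrumental variable (IV) lets us learn about the effect of a treatment $X$ on an outcome $Y$ despite an unobserved confounder $U$. The instrument $Z$ must be (A1) associated with $X$, (A2) independent of $U$, and (A3) without direct effect on $Y$. The last condition, the exclusion criterion, is often doubtful. A genetic variant may act through several pathways, and an encouragement to take a drug may change other behavior too.

Watson et al. (2024) study *leaky instruments*, which violate (A3) by at most some amount $\tau$. In linear models they find the least leakage the data allow, and sharp bounds on the average treatment effect (ATE) for each larger budget. Their method needs linearity even to define leakage. For general systems they suggest the restriction $I(Z;Y\mid X,U)\le\tau$ and leave its analysis open. They also note that existing exact methods for discrete variables require exponentially many parameters.

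We develop this nonparametric theory. The suggested restriction can be falsified, but it never narrows the bounds (Thm. 1). Evaluating it under intervention repairs the problem without changing which budgets are falsified. The resulting sharp bounds solve a convex program for any instrument, including a continuous or high-dimensional one (Thm. 2).

The main difficulty is the number of treatment levels, which grows quickly for combined or sequential treatments. A single confounder must explain all levels at once. It is far easier to give each level a confounder of its own, but this relaxation is not sharp even for valid instruments (Balke and Pearl, 1997; Bonet, 2001). We determine exactly how much it can lose. If $\Theta(\tau)$ is the identified set and $\Theta^{\rm loc}(\tau)$ is its level-by-level relaxation, then
$$\Theta(\tau)\subseteq\Theta^{\rm loc}(\tau)\subseteq\Theta(\tau+\pi^2/6)$$
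for every distribution, budget and number of levels (Thm. 3). Unless P = NP, no polynomial-time method achieves a smaller constant (Thm. 4).

Sect. 2 defines the model, Sect. 3 states the results, and Sect. 4 works through an example. Sect. 5 reviews earlier work and credits the tools we borrow. Sects. 6 and 7 give limitations and conclusions. All proofs are in Appx. A.

## 2 Problem Setup

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\Delta(\mathcal Y)$ for the probability measures on $\mathcal Y$ with the weak topology. Logarithms are natural, so information is measured in nats.

**The nonparametric leaky IV setting.** The instrument $Z$ takes values in a standard Borel space $\mathcal Z$, the treatment $X$ in $[K]$, and the outcome $Y$ in a compact metric space $\mathcal Y$. Their joint law is $P$, and $p_x(z):=P(X=x\mid Z=z)$.

A *model* consists of a standard Borel latent variable $U$ independent of $Z$, a treatment kernel $a(x\mid z,u)$, and outcome kernels $k_x(z,u)\in\Delta(\mathcal Y)$. Given $(Z,U)$, the treatment and the potential outcomes $Y_x\sim k_x(Z,U)$ are drawn independently, and $Y=Y_X$. The model *fits* if $(Z,X,Y)\sim P$. Thus (A2) is built in, and (A1) is not needed.

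Call a function of $(z,y)$ *regular* if it is bounded, measurable in $z$ and continuous in $y$. Our target is
$$\theta:=\sum_{x\in[K]}\mathbb E\,g_x(Z,Y_x)$$
for given regular functions $g_x$. This includes the ATE, effects in subgroups defined by $Z$, and values of policies that depend on $Z$.

We compare two measures of leakage:
$$\Lambda^{\rm obs}:=I(Z;Y\mid X,U),\qquad \Lambda:=\sum_xL_x,\quad\text{where } L_x:=I(Z;Y_x\mid U).$$
They give three relaxations of (A3).

- (A3″) *Observational $\tau$-exclusion:* $\Lambda^{\rm obs}\le\tau$.
- (A3$^{do}_s$) *Scalar interventional $\tau$-exclusion:* $\Lambda\le\tau$.
- (A3$^{do}_v$) *Vector interventional $\tau$-exclusion:* $L_x\le\tau_x$ for all $x$.

The first is the proposal of Watson et al. The quantity $\Lambda/K$ is the value that $I(Z;Y\mid X,U)$ would take in a trial assigning $X$ uniformly at random. In a jointly Gaussian linear model with direct effects $\gamma$ and outcome residual $\epsilon_y$,
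$$L_x=\tfrac12\log\big(1+\gamma^\top\Sigma_{zz}\gamma/\operatorname{Var}(\epsilon_y\mid U)\big).$$
A budget on $L_x$ is thus a scale-free counterpart of their $L_2$ budget on $\gamma$.

For finite $\tau\ge0$, the *identified set* $\Theta(\tau)$ is the set of values of $\theta$ over fitting models with $\Lambda\le\tau$.

## 3 Theory

### 3.1 Observational $\tau$-exclusion

The two measures agree on how much leakage the data require.

**Lemma 1** (*Minimum leakage*). *Over fitting models, $\inf\Lambda^{\rm obs}=\inf\Lambda$. We denote this value by $\check\tau$.*

They disagree on what follows from a larger budget. The bounds available without any instrument are (Manski, 1990)
$$\theta_0^+:=\sum_x\mathbb E\Big[\mathbf 1\{X=x\}\,g_x(Z,Y)+\mathbf 1\{X\ne x\}\max_yg_x(Z,y)\Big]$$
and $\theta_0^-$, defined with a minimum.

**Theorem 1** (*Collapse*). *For every $\tau>\check\tau$, the values of $\theta$ over fitting models that satisfy (A3″) form the whole interval $[\theta_0^-,\theta_0^+]$. If $\mathcal Z$ and $\mathcal Y$ are finite and $P$ is strictly positive, they remain dense in it when we also require $a(x\mid z,u)>0$ everywhere.*

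The reason is that (A3″) constrains $k_x(z,u)$ only to the extent that unit $u$ takes treatment $x$ under $z$. An IV argument needs exclusion precisely where the unit does not.

### 3.2 Interventional $\tau$-exclusion

Take $\lambda>0$, regular functions $\varphi=(\varphi_x)_x$, and $r\in\mathcal R:=\Delta(\mathcal Y)^K$. Define
$$H_{\lambda,\varphi}(z,r):=\max_{x'\in[K]}\sum_x\lambda\log\int\exp\Big(\frac{g_x(z,y)-\mathbf 1\{x=x'\}\varphi_x(z,y)}{\lambda}\Big)\,r_x(dy).$$

**Theorem 2** (*Sharp bounds*). *The set $\Theta(\tau)$ is empty for $\tau<\check\tau$. For $\tau\ge\check\tau$ it is a nonempty compact interval $[\theta^-(\tau),\theta^+(\tau)]$, with*
$$\theta^+(\tau)=\inf_{\lambda>0,\ \varphi}\Big\{\lambda\tau+\max_{r\in\mathcal R}\ \mathbb E_P\big[\varphi_X(Z,Y)+H_{\lambda,\varphi}(Z,r)\big]\Big\}.\tag{1}$$
*Replacing $g$ by $-g$ gives $-\theta^-(\tau)$.*

The objective is convex in $(\lambda,\varphi)$, and every choice of these gives a valid bound. For binary $X$ and $Y$, the inner maximum is over the unit square, whatever the instrument.

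By Eq. (1), $\theta^+$ is concave and right-continuous. If $\check\tau=0$, the interval therefore shrinks to the sharp valid-instrument bounds as $\tau\downarrow0$. For the ATE with binary variables, these are the bounds of Balke and Pearl (1997).

### 3.3 Many treatment levels

The maximum in Eq. (1) is not a concave problem, and its dimension grows with $K$. We now split the problem by level.

For $S\subseteq[K]$, an *$S$-model* is a model whose treatment takes values in $S\cup\{*\}$, where $*$ means "some other level". It has outcome kernels only for $x\in S$, and it must reproduce $P(X=x,Y\in\cdot\mid Z)$ for those $x$. An $\{x\}$-model is called a *local model*.

Let $\Theta^{\rm loc}(\tau)$ be the set of values of $\sum_x\mathbb E\,g_x(Z,Y_x)$ when each term is computed in its own local model and the $K$ leakages sum to at most $\tau$. Let $\check\tau^{\rm loc}$ be the infimum of that sum.

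Local models need not be compatible. If they are run side by side, several may claim the same unit, or none may. Our main theorem resolves these conflicts at bounded cost.

**Theorem 3** (*Merging*). *Let $S\subsetneq[K]$, possibly empty. Take any $S$-model and any local model for each $x\notin S$. Let $L_x^\circ$ be the leakage at level $x$ in these models, and put*
$$s(z):=\sum_{x\notin S}p_x(z),\qquad w_x:=\mathbb E\,\frac{p_x(Z)}{s(Z)}\quad(0/0:=0).$$
*There is a single fitting model in which, for every $x$, the triple $(Z,\mathbf 1\{X=x\},Y_x)$ has the same law as in the given model for that level, and*
$$L_x=L_x^\circ\quad(x\in S),\qquad L_x\le L_x^\circ+\frac{\pi^2}{6}\,w_x\quad(x\notin S).$$
*In particular, $\Lambda\le\sum_xL_x^\circ+\pi^2/6$. If $S$ is empty, the same model has $\Lambda^{\rm obs}\le\sum_xL_x^\circ+1$.*

The construction replaces each local latent state by a random mixture of such states, drawn from a Dirichlet process. Given $z$, each level bids for the unit according to the mixture weight on the states that would claim it. The winner conditions its mixture on those states, and each loser conditions on the complement. This conditioning is the only new source of leakage.

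**Corollary 3.1** (*Local bounds*). *For all $P$, $g$ and $\tau$,*
$$\Theta(\tau)\subseteq\Theta^{\rm loc}(\tau)\subseteq\Theta(\tau+\pi^2/6),\qquad \check\tau^{\rm loc}\le\check\tau\le\check\tau^{\rm loc}+1.$$

Thm. 3 charges nothing to the levels in $S$. Under vector budgets this can give exact sharpness.

**Corollary 3.2** (*Nuisance levels*). *Suppose that $g_x=0$ for $x\notin S$, and that each $x\notin S$ has a local model with $L_x^\circ+\frac{\pi^2}{6}w_x\le\tau_x$. Then the identified set under (A3$^{do}_v$) equals the set of values of $\theta$ over $S$-models with $L_x\le\tau_x$ for $x\in S$.*

For an ATE we may take $|S|=2$. The other levels, however numerous, need at most $\pi^2/6$ spare nats between them.

At $\tau=0$ the relaxation is classical. The *natural bounds* (Robins, 1989; Manski, 1990) assume only that each $Y_x$ is independent of $Z$, with some law $q_x$ satisfying
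$$P(X=x,Y\in\cdot\mid Z=z)\le q_x(\cdot)\quad\text{for almost all }z.\tag{2}$$
The existence of such laws is the instrumental inequality of Pearl (1995).

**Corollary 3.3** (*Natural bounds*). *Every value of $\theta$ within the natural bounds is attained by a fitting model with $\Lambda\le\pi^2/6$. If the instrumental inequality holds, then $\check\tau\le1$.*

So any conclusion that sharp IV bounds add to the natural bounds can be overturned by $\pi^2/6$ nats of leakage, whatever the cardinalities.

### 3.4 Optimality

In this subsection $\mathcal Z$ and $\mathcal Y$ are finite. The input consists of $\tau$ and the tables of $P$ and $g$, all rational.

**Theorem 4** (*Computational threshold*). *Let $\varepsilon\in(0,1)$.*

*(a) For each fixed $\mathcal Y$, one can compute in time polynomial in the input size and $1/\varepsilon$ an interval $\tilde\Theta$, possibly empty, such that*
$$\Theta(\tau)\subseteq\tilde\Theta\subseteq\Theta(\tau+\pi^2/6+\varepsilon).$$
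*One can likewise compute an interval of length $1+\varepsilon$ that contains $\check\tau$.*

*(b) There are a fixed finite $\mathcal Y$ and a constant $\kappa>0$ for which it is NP-hard to distinguish the following cases, with $g$ taking values in $\{0,1\}$:*

- *(Yes) $1\in\Theta(0)$, and hence $\check\tau=0$.*
- *(No) $\Theta(\pi^2/6-\varepsilon)\subseteq[1+\kappa,\infty)$ and $\check\tau\ge1-\varepsilon$.*

*(c) There are No instances with $1\in\Theta^{\rm loc}(0)$.*

By (c), both constants in Corollary 3.1 are best possible, with no complexity assumption. By (b), no other polynomial-time method has a smaller worst-case constant in either part of (a), unless P = NP.

### 3.5 Inference

Eq. (1) depends on $P$ only through expectations of bounded functions. Let $\mathbb E_n$ denote the mean over $n$ independent observations. Given a sequence $(\lambda_j,\varphi^j)$, set
$$W_j(r):=\varphi^j_X(Z,Y)+H_{\lambda_j,\varphi^j}(Z,r),\qquad b_j:=1+2\max_x\|\varphi_x^j\|_\infty+\sum_x\|g_x\|_\infty.$$

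**Theorem 5** (*Coverage*). *There is a sequence $(\lambda_j,\varphi^j)$, not depending on $P$, with the following property. For $\alpha\in(0,1)$, let*
$$\hat\theta_n^+:=\min_{j\le n}\Big\{\lambda_j\tau+\max_{r\in\mathcal R}\mathbb E_nW_j(r)+b_j\sqrt{2\log(2^j/\alpha)/n}\Big\}.$$
*For every $P$ with $\check\tau\le\tau$ and every $n$, we have $\mathbb P\big(\hat\theta_n^+\ge\theta^+(\tau)\big)\ge1-\alpha$. Moreover, $\hat\theta_n^+\to\theta^+(\tau)$ in probability.*

No smoothness in $z$ is assumed, and the boundary case $\tau=\check\tau$ is included.

## 4 An Example

Consider an unblinded trial with perfect compliance. Assignment $Z\in\{0,1\}$ is a fair coin, $X=Z$, and $Y$ is binary with $P(Y=1\mid Z=z)=\mu_z\in(0,1)$. Knowing one's assignment may affect the outcome directly.

Since $Z$ is a function of $X$, every fitting model has $\Lambda^{\rm obs}=0$. Under (A3″), the ATE bounds have width one for every $\tau$.

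Now put $t_x:=\mathbb P(Y_x=1\mid Z=1-x)$. Because $U$ is independent of $Z$, we have $L_x\ge I(Z;Y_x)$, with equality for constant $U$. Here $I(Z;Y_x)$ is the Jensen–Shannon divergence $\mathrm{JS}(\mu_x,t_x)$ between two Bernoulli laws. Hence
$$\Theta(\tau)=\Big\{\tfrac12(\mu_1+t_1-\mu_0-t_0):\ \mathrm{JS}(\mu_0,t_0)+\mathrm{JS}(\mu_1,t_1)\le\tau\Big\}.$$
As $\tau\downarrow0$, a Taylor expansion gives the endpoints
$$\mu_1-\mu_0\pm\sqrt{2\tau\,[\mu_0(1-\mu_0)+\mu_1(1-\mu_1)]}+O(\tau).$$

## 5 Related Work

**Relaxing exclusion.** Conley et al. (2012), Watson et al. (2024) and Penn et al. (2025) limit direct effects in linear or additive models with homogeneous effects. Ramsahai (2012) and Silva and Evans (2016) bound differences of probabilities for binary variables. Recent nonparametric analyses limit unit-level violations (Duarte, 2026) or use the marginal sensitivity model (Olivas-Martinez and Tchetgen Tchetgen, 2026). Diegert et al. (2026) obtain sharp sets for a broad class of linear relaxations of $Y_x\perp Z$, including for continuous outcomes. They impose their restrictions on each level separately, so their identified set is a product over levels. Thm. 3 addresses the coupling between levels that a common confounder creates.

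**Information measures.** The quantity $L_x$ is a conditional version of the information flow of Ay and Polani (2008). Janzing et al. (2013) observed that conditional mutual information can miss a strong edge when the parents of a variable are strongly dependent. Thm. 1 is the consequence of that phenomenon for identification. In IV models, information measures have been used to detect violations (Chaves et al., 2014), to restrict dependence between the instrument and latent variables (Miklin et al., 2022; Breunig, 2026), and to limit the entropy of a latent variable (Jiang and Kocaoglu, 2024). Thms. 2 and 5 use familiar tools: divergence duality as in Christensen and Connault (2023), and inference by weak duality as in Ji et al. (2023).

**Valid instruments with many levels.** Evans (2012) interprets the instrumental inequality as compatibility at each level, and Bonet (2001) shows that it is not sufficient. Song et al. (2024) characterize the categorical model by a system of inequalities exponential in $K$. Boushehrian et al. (2026) prove lower bounds on the number of terms in sharp analytic bounds. We know of no earlier bound on the leakage needed to merge levels that is free of the cardinalities.

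**Techniques.** The Dirichlet process is due to Ferguson (1973). Selection by an exponential race is standard, and underlies the functional representation lemma of Li and El Gamal (2018). Resolving competing claims while preserving marginals resembles the contention resolution of Feige and Vondrák (2006). The reduction in Thm. 4 adapts the multi-prover construction of Feige (1998), with the randomly permuted colorings of Feige et al. (2002). Our contributions there are the causal encoding and the information inequality of Lemma 2.

## 6 Discussion

A slack of $\pi^2/6\approx1.64$ nats is not small. On the scale of the uniform trial it is $\pi^2/(6K)$, and Corollary 3.2 can move it away from the levels of interest. With few levels, however, one should use Eq. (1) directly. Thm. 4 is a worst-case statement, and its hard instances use large, though fixed, outcome alphabets.

The proof that $\pi^2/6$ is optimal uses a target in which $g_x$ depends on $z$. For targets that do not depend on $z$, our results place the optimal constant between $1$ and $\pi^2/6$ without determining it.

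We have not treated continuous treatments. The degree of the polynomial in Thm. 4(a) grows with $|\mathcal Y|$, and Thm. 5 gives no rate of convergence. As in the linear case, the data bound the true leakage only from below, so $\tau$ must come from subject knowledge or be varied in a sensitivity analysis.

## 7 Conclusion

Leaky instruments remain informative without linearity or homogeneous effects, provided leakage is measured under intervention. The sharp bounds have a convex dual and admit finite-sample inference. Treatment levels can be analyzed separately at a cost of at most $\pi^2/6$ nats, and no efficient method has a better guarantee unless P = NP. Optimal constants for small outcome alphabets, and extensions to smooth dose-response curves, remain open.

## A Proofs

We use two standard facts throughout. The first is the variational form of conditional mutual information:
$$L_x=\min_{r_x}\mathbb E\,\mathrm{KL}\big(k_x(Z,U)\,\|\,r_x(U)\big),\qquad \Lambda^{\rm obs}=\min_{r}\mathbb E\,\mathrm{KL}\big(k_X(Z,U)\,\|\,r_X(U)\big).\tag{3}$$
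The minima are over *reference kernels* $r_x(u)\in\Delta(\mathcal Y)$, which do not depend on $z$. The second is the Gibbs formula. For bounded $f$ and $\lambda>0$,
$$\max_k\Big\{\int f\,dk-\lambda\,\mathrm{KL}(k\|r)\Big\}=\lambda\log\int e^{f/\lambda}dr,\tag{4}$$
and the maximum is attained at $dk\propto e^{f/\lambda}dr$.

We may also assume that treatment is a function of $(Z,U)$, in a model or an $S$-model. To arrange this, append to $U$ an independent uniform variable that generates $X$, and keep the outcome kernels. The laws of $(Z,X,Y_x)$ and the values $L_x$ are unchanged. By Eq. (3), $\Lambda^{\rm obs}$ does not increase.

### A.1 Proof of Lemma 1

Eq. (3) gives $\Lambda^{\rm obs}\le\Lambda$. Conversely, take a fitting model with deterministic treatment, and let $r$ attain the second minimum in Eq. (3). Replace $k_x(z,u)$ by $r_x(u)$ wherever $X(z,u)\ne x$. The new model still fits. By the first formula in Eq. (3), its $\Lambda$ is at most the original $\Lambda^{\rm obs}$. ∎

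### A.2 Proof of Thm. 1

Every fitting model has $\theta\in[\theta_0^-,\theta_0^+]$. Take one with deterministic treatment and $\Lambda^{\rm obs}<\tau$. Let $y_x^+(z)$ and $y_x^-(z)$ be a measurable maximizer and minimizer of $g_x(z,\cdot)$. For $t\in[0,1]$, replace $k_x(z,u)$ by
$$t\,\delta_{y_x^+(z)}+(1-t)\,\delta_{y_x^-(z)}$$
wherever $X(z,u)\ne x$. The law of $(Z,U,X,Y)$ is unchanged, so the fit and $\Lambda^{\rm obs}$ are too. Now $\theta=t\theta_0^++(1-t)\theta_0^-$.

For the second claim, replace $a$ in this model by $(1-\eta)a+\eta/K$. This leaves $\theta$ unchanged. As $\eta\to0$, the observed law $P_\eta$ tends to $P$. Also $\Lambda^{\rm obs}$ tends to its original value by bounded convergence, since for each $u$ the conditional information is continuous in $\eta$ and at most $\log|\mathcal Y|$.

Fix $\delta\in(0,1)$. For small $\eta$, the measure $Q:=(P-(1-\delta)P_\eta)/\delta$ is a strictly positive law with the same $Z$-marginal as $P$. It is generated by a model with constant $U$ and positive treatment kernel. Mix the two models with weights $1-\delta$ and $\delta$, and include the mixture indicator in $U$. The result fits and has a positive treatment kernel. Mixing adds at most $\delta\log|\mathcal Y|$ to $\Lambda^{\rm obs}$ and changes $\theta$ by $O(\delta)$. Take $\delta$ small, and then $\eta$. ∎

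### A.3 Proof of Thm. 2

**A compact formulation.** Equip $\mathcal Z$ with a compact metric generating its $\sigma$-field, which is possible for every standard Borel space. Let $\mathcal Q$ be the set of laws $\mu$ of $(Z,R,X,Y_1,\dots,Y_K)$ such that $Z$ has its observed law and $R\in\mathcal R$ is independent of $Z$. This set is convex and weakly compact.

Let $P_\mu$ be the law of $(Z,X,Y_X)$, let $\theta(\mu):=\sum_x\int g_x(Z,Y_x)\,d\mu$, and let
$$J(\mu):=\sum_x\mathrm{KL}\big(\mu_{Z,R,X,Y_x}\,\|\,\mu_{Z,R,X}\otimes R_x\big).$$
Both arguments of each divergence are affine and continuous in $\mu$. Hence $J$ is convex and lower semicontinuous. The maps $\mu\mapsto P_\mu$ and $\mu\mapsto\theta(\mu)$ are affine and continuous. For the latter, approximate $z\mapsto g_x(z,\cdot)$ by continuous maps in $L^1(P_Z;C(\mathcal Y))$. The resulting error is uniform over $\mathcal Q$.

A model yields $\mu\in\mathcal Q$ by taking $R_x$ to be the law of $Y_x$ given $U$. Data processing gives $J(\mu)\le\Lambda$. Conversely, given $\mu$, let $U=(R,V)$ with $V$ uniform. Use $V$ to draw $X$ from $\mu(\cdot\mid Z,R)$, and let $k_x$ be $\mu(Y_x\in\cdot\mid Z,R,X)$. By Eq. (3), this model has $\Lambda\le J(\mu)$. Both constructions preserve the observed law and $\theta$. Therefore
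$$\Theta(\tau)=\{\theta(\mu):\mu\in\mathcal Q,\ P_\mu=P,\ J(\mu)\le\tau\}.$$
By compactness and convexity, this is a compact interval, and it is nonempty exactly when $\tau\ge\check\tau$.

**The Lagrangian.** We claim that, over all models with the observed law of $Z$, fitting or not,
$$\sup\big\{\theta-\mathbb E\varphi_X(Z,Y)-\lambda\Lambda\big\}=\max_{r\in\mathcal R}\mathbb E\,H_{\lambda,\varphi}(Z,r).\tag{5}$$
The maximum exists because $H$ is bounded and continuous in $r$.

For "$\le$", make the treatment deterministic, choose optimal reference kernels in Eq. (3), and apply Eq. (4) to each $k_x(z,u)$. This bounds the expression by $\mathbb E\,H_{\lambda,\varphi}(Z,r(U))$, and $U$ is independent of $Z$. For "$\ge$", fix $r$ and take $U$ constant. Let $X$ be the index attaining the maximum in $H$, and let the $k_x$ be the maximizers in Eq. (4). Then apply Eq. (3).

Applying Eq. (5) to fitting models with $\Lambda\le\tau$ proves "$\le$" in Eq. (1).

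**Strong duality.** The set
$$\mathcal S:=\{(P_\mu,v,l):\mu\in\mathcal Q,\ v\le\theta(\mu),\ J(\mu)\le l<\infty\}$$
is convex. By compactness of $\mathcal Q$, it is closed for the weak\* topology on measures. Let $t>\theta^+(\tau)$, so that $(P,t,\tau)\notin\mathcal S$. By the Hahn–Banach theorem, there are a continuous $\varphi$ and reals $c,\lambda$ with
$$ct-\int\varphi\,dP-\lambda\tau>\sup_{(Q,v,l)\in\mathcal S}\Big\{cv-\int\varphi\,dQ-\lambda l\Big\}.$$
Since $v$ can be decreased and $l$ increased within $\mathcal S$, we have $c,\lambda\ge0$. Since $(P,\theta^+(\tau),\tau)\in\mathcal S$, we have $c>0$, and we rescale to $c=1$. A small increase in $\lambda$ preserves the strict inequality, because $l\ge0$ on $\mathcal S$. So we may take $\lambda>0$.

The supremum equals that in Eq. (5). Hence the objective in Eq. (1) is below $t$ at $(\lambda,\varphi)$. This proves Eq. (1), and shows that continuous $\varphi$ suffice. ∎

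### A.4 Proof of Thm. 3

**The Dirichlet process.** For a probability measure $\nu$, the Dirichlet process $G\sim\mathrm{DP}(\nu)$ is a random probability measure whose masses on each finite measurable partition $(E_i)$ have the Dirichlet law with parameters $\nu(E_i)$ (Ferguson, 1973). Suppose $\nu(A)=p\in(0,1)$. Then $G(A)\sim\mathrm{Beta}(p,1-p)$, and
$$\mathbb E[G(\cdot\mid A)\mid G(A)]=\nu(\cdot\mid A),\qquad \mathbb E[G(\cdot\mid A^c)\mid G(A)]=\nu(\cdot\mid A^c).\tag{6}$$
Indeed, on the partition $(E\cap A,\,A\setminus E,\,A^c)$, the Dirichlet law makes $G(E\cap A)/G(A)$ independent of $G(A)$, with mean $\nu(E\cap A)/p$.

**The treatment.** Make the treatments in all the given models deterministic. Let $U_S$ be the latent variable of the $S$-model. If $S$ is empty, that model always outputs $*$.

For $x\notin S$, let $\nu_x$ be the latent law of the local model. Let $k_x$ be its outcome kernel and $r_x$ its optimal reference kernel. Let $A_x(z)$ be the set of its latent states that take treatment $x$ under $z$. Then $\nu_x(A_x(z))=p_x(z)$ for almost all $z$.

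Define
$$U:=\big(U_S,\ (G_x,V_x)_{x\notin S}\big),\qquad G_x\sim\mathrm{DP}(\nu_x),\quad V_x\sim\mathrm{Unif}(0,1),$$
with all components independent of each other and of $Z$. From now on we condition on $Z=z$ and suppress $z$ in the notation. Put
$$B_x:=G_x(A_x),\qquad C_x:=1-V_x^{1/p_x},\qquad T_x:=B_xC_x,$$
with $T_x:=0$ if $p_x=0$. If the $S$-model outputs a level in $S$, let $X$ be that level. Otherwise let $X:=\arg\max_{x\notin S}T_x$.

Fix $x\notin S$ with $p:=p_x>0$. Then $C_x\sim\mathrm{Beta}(1,p)$, so for $t\ge0$,
$$\mathbb E\,T_x^t=\frac{\Gamma(p+t)}{\Gamma(p)\Gamma(1+t)}\cdot\frac{\Gamma(1+t)\Gamma(1+p)}{\Gamma(1+p+t)}=\frac p{p+t}.$$
Hence $\mathbb P(T_x\le v)=v^p$ on $[0,1]$. The $S$-model outputs $*$ with probability $s$, and the other scores are independent, so
$$\mathbb P(X=x\mid G_x,V_x)=s\,T_x^{\,s-p}.$$
This has three consequences:

1. $\mathbb P(X=x)=s\cdot p/s=p$.
2. The event $\{X=x\}$ is conditionally independent of $G_x$ given $B_x$.
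3. $\mathbb P(X=x\mid B_x)$ is proportional to $B_x^{s-p}$. So if $p<1$, the law of $B_x$ given $X=x$ is $\mathrm{Beta}(s,1-p)$.

Levels with $p_x=0$ are almost surely not selected.

**The outcomes.** For $x\in S$, keep the kernel of the $S$-model. The law of $(Z,\mathbf 1\{X=x\},Y_x)$ and the value $L_x$ are then unchanged.

For $x\notin S$, let $E_x:=A_x$ if $X=x$, and $E_x:=A_x^c$ otherwise. Almost surely $G_x(E_x)>0$. Define
$$\tilde G_x:=G_x(\cdot\mid E_x),\qquad k_x^*(z,U):=\int k_x(z,u)\,\tilde G_x(du).$$
This is a legitimate outcome kernel, because $X$ is a measurable function of $(z,U)$. By Eq. (6) and consequences 1 and 2,
$$\mathbb E\big[\mathbf 1\{X=x\}\tilde G_x\big]=\nu_x(\cdot\cap A_x),\qquad \mathbb E\big[\mathbf 1\{X\ne x\}\tilde G_x\big]=\nu_x(\cdot\cap A_x^c).\tag{7}$$
These identities also hold for $p_x\in\{0,1\}$, where $\tilde G_x=G_x$. Integrating $k_x(z,\cdot)$ against them shows that $(\mathbf 1\{X=x\},Y_x)$ has the same law given $z$ as in the local model. In particular, the merged model fits.

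**The leakage.** Use the reference kernel $r_x^*(U):=\int r_x(u)\,G_x(du)$, which does not depend on $z$. Data processing and the chain rule give
$$\mathrm{KL}(k_x^*\|r_x^*)\le\mathrm{KL}(\tilde G_x\otimes k_x\,\|\,G_x\otimes r_x)=-\log G_x(E_x)+\int\mathrm{KL}\big(k_x(z,u)\|r_x(u)\big)\,\tilde G_x(du).\tag{8}$$
By Eq. (7), $\mathbb E\tilde G_x=\nu_x$. So the last term has mean $L_x^\circ$ after averaging over $z$.

The first term vanishes if $p\in\{0,1\}$, so let $0<p<1$. Write $\psi$ for the digamma function. Recall that $\mathbb E\log B=\psi(a)-\psi(a+b)$ when $B\sim\mathrm{Beta}(a,b)$. By consequence 3,
$$
\begin{aligned}
\mathbb E[-\log G_x(E_x)]&=\mathbb E[-\log(1-B_x)]+p\,\mathbb E\Big[\log\frac{1-B_x}{B_x}\,\Big|\,X=x\Big]\\
&=\psi(1)-\psi(1-p)+p\,[\psi(1-p)-\psi(s)]\\
&=(1-p)\,[\psi(1)-\psi(1-p)]+p\,[\psi(1)-\psi(s)].
\end{aligned}
$$
For $t\in(0,1]$ and $j\ge1$ we have $j-1+t\ge jt$, and therefore
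$$\psi(1)-\psi(t)=\sum_{j\ge1}\frac{1-t}{j(j-1+t)}\le\frac{\pi^2}6\cdot\frac{1-t}t.$$
Using this at $t=1-p$ and at $t=s$ gives
$$\mathbb E[-\log G_x(E_x)]\le\frac{\pi^2}6\Big(p+p\,\frac{1-s}s\Big)=\frac{\pi^2}6\cdot\frac ps.$$
Averaging over $z$ and applying Eq. (3) yields $L_x\le L_x^\circ+\frac{\pi^2}6w_x$. The bound on $\Lambda$ follows because $\sum_{x\notin S}w_x\le1$.

Finally, let $S$ be empty, so that $s=1$. For $0<p<1$,
$$\mathbb E[-\mathbf 1\{X=x\}\log B_x]=p\,[\psi(2-p)-\psi(1)]\le p\,[\psi(2)-\psi(1)]=p.$$
Multiply Eq. (8) by $\mathbf 1\{X=x\}$, sum over $x$, and take expectations. The second formula in Eq. (3) gives $\Lambda^{\rm obs}\le\sum_xL_x^\circ+1$. ∎

### A.5 Proof of Corollaries 3.1–3.3

A fitting model yields an $S$-model when all levels outside $S$ are relabeled $*$. This preserves $L_x$ and the law of $(Z,Y_x)$ for $x\in S$. Hence $\Theta(\tau)\subseteq\Theta^{\rm loc}(\tau)$ and $\check\tau^{\rm loc}\le\check\tau$, and one inclusion in Corollary 3.2 holds. The remaining claims of Corollaries 3.1 and 3.2 follow from Thm. 3, together with Lemma 1 for the bound on $\check\tau$.

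For Corollary 3.3, let $q_x$ satisfy Eq. (2). Let $f_x(z,y)\in[0,1]$ be a jointly measurable density of its left side with respect to $q_x$. Take the local latent variable to be $(Y_x,V)$, where $Y_x\sim q_x$ and $V$ is an independent uniform variable. Assign treatment $x$ when $V\le f_x(Z,Y_x)$. This is a local model with zero leakage, in which $Y_x\sim q_x$ is independent of $Z$. Apply Corollary 3.1. ∎

### A.6 Proof of Thm. 4(a)

Let $d:=|\mathcal Y|$ and $N:=\lceil6dK/\varepsilon\rceil$. Let $\mathcal D$ be the set of distributions on $\mathcal Y$ whose masses are multiples of $1/N$, and $\mathcal D_+$ its strictly positive members. For $k\in\mathcal D$ and $r\in\mathcal D_+$, let $c(k,r)$ be a rational upper approximation of $\mathrm{KL}(k\|r)$ with error at most $\varepsilon/(2K)$.

Introduce nonnegative variables $\nu_x(r)$ and $\omega_{xz}(r,i,k)$, where $i\in\{0,1\}$. Impose
$$\sum_r\nu_x(r)=1,\qquad\sum_{i,k}\omega_{xz}(r,i,k)=\nu_x(r),\qquad\sum_{r,k}\omega_{xz}(r,1,k)\,k(y)=P(x,y\mid z).$$
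Define the *cost* and *value* of a feasible point to be
$$\sum_{x,z,r,i,k}P(z)\,\omega_{xz}(r,i,k)\,c(k,r)\qquad\text{and}\qquad\sum_{x,z,r,i,k}P(z)\,\omega_{xz}(r,i,k)\sum_yk(y)g_x(z,y).$$
Let $\tilde\Theta$ be the range of values at cost at most $\tau+\varepsilon$. Its endpoints solve linear programs with $O(K|\mathcal Z|(N+1)^{2d})$ variables.

A feasible point defines local models. Let the latent variable be $(r,V)$ with $r\sim\nu_x$ and $V$ uniform. Given $z$, use $V$ to draw $(i,k)$ from $\omega_{xz}(\cdot\mid r)$. Assign treatment $x$ if $i=1$, and draw $Y_x\sim k$. By Eq. (3), the total leakage is at most the cost. Thus $\tilde\Theta\subseteq\Theta^{\rm loc}(\tau+\varepsilon)$.

Conversely, take local models with deterministic treatments and optimal reference kernels. We round them in two steps.

First, replace each reference distribution $r$ by some $r'\in\mathcal D_+$ with $Nr'(y)\ge\lfloor(N-d)r(y)\rfloor+1$ for all $y$. These lower bounds sum to at most $N$, so $r'$ exists. Since $r'\ge(1-d/N)r$, each divergence rises by at most $2d/N$.

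Second, replace each outcome distribution $k$ by a random $k'\in\mathcal D$ with mean $k$, such that each $Nk'(y)$ is the floor or ceiling of $Nk(y)$. This is possible because an integer box intersected with the hyperplane of coordinate sum $N$ has integer vertices. We have $\operatorname{Var}k'(y)\le k(y)/N$. Bounding KL by the $\chi^2$ divergence gives
$$\mathbb E\,\mathrm{KL}(k'\|r')-\mathrm{KL}(k\|r')=\mathbb E\,\mathrm{KL}(k'\|k)\le d/N.$$

The resulting laws of $(r',\mathbf 1\{X=x\},k')$ given $z$ form a feasible point with the same value. Its cost exceeds the total leakage by at most $3dK/N+\varepsilon/2\le\varepsilon$. Hence $\Theta^{\rm loc}(\tau)\subseteq\tilde\Theta$, and Corollary 3.1 gives the first claim.

The same argument shows that the minimum cost $c^*$ lies in $[\check\tau^{\rm loc},\check\tau^{\rm loc}+\varepsilon]$. So $\check\tau\in[c^*-\varepsilon,\,c^*+1]$. ∎

### A.7 Proof of Thm. 4(b) and (c)

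We begin with the inequality that produces both constants. Fix $\sigma\in[0,1)$ and $\delta\in(0,1/2]$. For $w\in(0,1]$ and $b\in[0,1]^m$, define
$$h(w):=\log\frac{1-\sigma w}{w},\qquad\Psi(b):=-\sum_{i=1}^m\log(1-\sigma b_i)+h\big(\max\{\delta,b_1,\dots,b_m\}\big).$$
The function $h$ is decreasing, with $h'(w)=-1/(w(1-\sigma w))$. The function $\Psi$ is nonnegative, and it is Lipschitz in the $\ell_1$ norm with constant $2/(\delta(1-\sigma))$. Also define
$$\Phi(\sigma):=\int_0^1\frac{-\log w}{1-\sigma w}\,dw=\sum_{j\ge1}\frac{\sigma^{j-1}}{j^2}.$$
Then $\Phi(0)=1$, and $\Phi(\sigma)\uparrow\pi^2/6$ as $\sigma\uparrow1$.

**Lemma 2.** *If $B_1,\dots,B_m\in[0,1]$ are independent, each with mean $1/m$, then*
$$\mathbb E\,\Psi(B)\ge\Phi(\sigma)-\frac1{1-\sigma}\Big(\delta(2-\log\delta)+\frac1{2m\delta^3}\Big).$$

*Proof.* Let $n_i(w):=\mathbb P(B_i>w)$, $N:=\sum_in_i$ and $F:=\prod_i(1-n_i)$. Then $N$ is nonincreasing and $\int_0^1N=1$. By independence, $F$ is the distribution function of $\max_iB_i$. Since $h(1)=-\int_0^1\sigma/(1-\sigma w)\,dw$, Fubini's theorem gives
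$$\mathbb E\,\Psi(B)=\int_0^1\frac{\sigma(N(w)-1)}{1-\sigma w}\,dw+\int_\delta^1\frac{F(w)}{w(1-\sigma w)}\,dw.$$
For $w\ge\delta$, Markov's inequality gives $n_i(w)\le1/(m\delta)$. Therefore
$$F(w)\ge e^{-N(w)}-\tfrac12\sum_in_i(w)^2\ge w\big(1-N(w)-\log w\big)-\frac1{2m\delta^2}.$$
The first step compares the two products factor by factor. The second uses $e^{-t}\ge1-t$ at $t=N(w)+\log w$.

Substitute this bound into the second integral. The constant term contributes at most $1/(2m\delta^3(1-\sigma))$ in absolute value. Extending the remaining integral to $(0,1)$ adds at most $\delta(2-\log\delta)/(1-\sigma)$. Up to these two errors, $\mathbb E\,\Psi(B)$ is at least
$$\Phi(\sigma)+(1-\sigma)\int_0^1\frac{1-N(w)}{1-\sigma w}\,dw.$$
Both $1-N(w)$ and $1/(1-\sigma w)$ are nondecreasing, and the first has integral zero. By Chebyshev's integral inequality, the last integral is nonnegative. ∎

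**Results used.** The reduction relies on two published theorems.

- *Gap coloring* (Petrank, 1994). For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\varepsilon_0$ of the edges monochromatic. Call the latter graphs *bad*. We may assume $\varepsilon_0\le1/6$, so that the complete graph on four vertices is bad.
- *Parallel repetition* (Raz, 1998). If a two-prover one-round game has value at most $v<1$, then its $\ell$-fold parallel repetition has value at most $\rho^\ell$. Here $\rho<1$ depends only on $v$ and the sizes of the answer sets.

In the *edge–vertex game*, one prover receives a uniform edge and returns distinct colors for its two endpoints. The other receives a uniform endpoint of that edge and returns a color. They win if they agree on that endpoint. For a bad graph the value is at most $1-\varepsilon_0/2$. So the repeated game has value at most $\rho^\ell$ for an absolute constant $\rho<1$.

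**The instance.** Fix a graph and constants $m,\ell$. A *seed* $\zeta$ assigns an independent uniform edge–endpoint pair $(e_{ij},v_{ij})$ to each coordinate $(i,j)\in[m]\times[\ell]$. The coordinates with first index $i$ form *block $i$*.

For $i\in[m]$, let $x_i(\zeta)$ be the list consisting of the index $i$, the edges in block $i$, and the vertices in all other blocks. The treatment levels are all lists that arise in this way.

An outcome at level $x_i(\zeta)$ gives distinct colors to the endpoints of each listed edge, and a color to each listed vertex. No consistency across coordinates is required. There are $2^\ell3^{m\ell}$ such outcomes, and we identify them with a fixed set $\mathcal Y$. Let
$$f_{i,\zeta}:\mathcal Y\to\mathcal C:=[3]^{m\ell}$$
read off the color of the seed's chosen vertex in each coordinate. This map is $2^\ell$-to-one.

The instrument is $Z=(\zeta,\omega)$, where $\omega:\mathcal C\to[m]$ is an independent uniformly random function. Put
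$$A_{z,i}:=\{y:\omega(f_{i,\zeta}(y))=i\},\qquad P\big(X=x_i(\zeta),Y=y\mid z\big):=\frac{\mathbf 1\{y\in A_{z,i}\}}{|\mathcal Y|}.$$
These probabilities sum to one, since $\sum_i|A_{z,i}|=2^\ell|\mathcal C|=|\mathcal Y|$.

Let $g_x(z,y):=1$ if $x=x_i(\zeta)$ and $y\in A_{z,i}$ for some $i$, and $g_x(z,y):=0$ otherwise. Then
$$\theta=\sum_i\mathbb P\big(Y_{x_i(\zeta)}\in A_{Z,i}\big).$$
For fixed $m$ and $\ell$, the instance can be built in time polynomial in the size of the graph.

**Local models.** For any graph, let the latent variable at level $x$ be a uniform $Y_x\in\mathcal Y$. Assign treatment $x$ exactly when $g_x(Z,Y_x)=1$. These are local models with zero leakage and total value one. So $1\in\Theta^{\rm loc}(0)$.

**Colorable graphs.** Fix a proper 3-coloring. Let $U$ consist of independent uniform permutations of the three colors, one per coordinate. Let $Y_x$ color each item of the list $x$ by the fixed coloring, permuted as its coordinate prescribes. Then $Y_x$ is uniform on $\mathcal Y$ and does not depend on $Z$, so $\Lambda=0$.

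The values $f_{i,\zeta}(Y_{x_i(\zeta)})$ agree across $i$. Call their common value $c$, and set $X:=x_{\omega(c)}(\zeta)$. Then $X=x_i(\zeta)$ exactly when $Y_{x_i(\zeta)}\in A_{Z,i}$. So the model fits and $\theta=1$. This is a Yes instance.

**Bad graphs.** Take any fitting model with finite $\Lambda$. Make its treatment deterministic, and let $r_x$ be its optimal reference kernels. Let $B_i$ be the mass that $r_{x_i(\zeta)}(U)$ puts on $A_{Z,i}$, and set $\beta:=-\log(1-\sigma)$.

Because the model fits, almost surely $X=x_I(\zeta)$ for some $I\in[m]$, and the outcome kernel at that level is supported on $A_{Z,I}$. Its divergence from the reference is therefore at least $-\log B_I$. For $i\ne I$, Eq. (4) gives
$$\mathrm{KL}(k_{x_i}\|r_{x_i})+\beta\,k_{x_i}(A_{Z,i})\ge-\log(1-\sigma B_i).$$
All other levels contribute nonnegative divergences, and $\theta-1=\mathbb E\sum_{i\ne I}k_{x_i}(A_{Z,i})$. Summing, and using that $h$ is decreasing,
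$$\Lambda+\beta(\theta-1)\ge\mathbb E\Big[-\sum_i\log(1-\sigma B_i)+h(B_I)\Big]\ge\mathbb E\,\Psi(B).\tag{9}$$

Since $U$ is independent of $Z$, it suffices to bound $\mathbb E\,\Psi(B)$ from below for a fixed family $(r_x)_x$. Let $\mu_i$ be the image of $r_{x_i(\zeta)}$ under $f_{i,\zeta}$. Then
$$B_i=\sum_{c\in\mathcal C}\mu_i(c)\,\mathbf 1\{\omega(c)=i\}.$$
We will show that these variables are close to independent. For $i\ne i'$, we claim that
$$\mathbb E_\zeta\sum_c\mu_i(c)\,\mu_{i'}(c)\le\rho^\ell.\tag{10}$$
Condition on all coordinates of the seed outside block $i$. Then $x_i(\zeta)$ depends only on the edges in block $i$, and $x_{i'}(\zeta)$ only on the vertices in block $i$. Let two provers sample independently from $r_{x_i(\zeta)}$ and $r_{x_{i'}(\zeta)}$ and report their colors for block $i$. This is a randomized strategy for the repeated game. It wins whenever the two samples have the same image in $\mathcal C$, which proves Eq. (10).

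For $\xi>0$, let $\mathcal C_i:=\{c:\mu_i(c)\ge\xi\}$. By Eq. (10) and Markov's inequality, these sets are pairwise disjoint except with probability at most $m^2\rho^\ell/\xi^2$.

Fix a seed for which they are disjoint. Let $B_i'$ be the conditional expectation of $B_i$ given the restriction of $\omega$ to $\mathcal C_i$. The variables $B_i'$ are independent, lie in $[0,1]$ and have mean $1/m$. Moreover,
$$\mathbb E(B_i-B_i')^2\le\frac1m\sum_{c\notin\mathcal C_i}\mu_i(c)^2\le\frac\xi m,\qquad\text{so}\qquad\mathbb E\|B-B'\|_1\le\sqrt{m\xi}.$$
For such seeds, apply Lemma 2 to $B'$ and use the Lipschitz bound on $\Psi$. For the other seeds, use $\Psi\ge0$. Since $\Phi(\sigma)<2$, Eq. (9) yields
$$\Lambda+\beta(\theta-1)\ge\Phi(\sigma)-\eta,\tag{11}$$
where
$$\eta:=\frac1{1-\sigma}\Big(\delta(2-\log\delta)+\frac1{2m\delta^3}+\frac{2\sqrt{m\xi}}\delta\Big)+\frac{2m^2\rho^\ell}{\xi^2}.$$

**Choice of constants.** Choose $\sigma\in(0,1)$ with $\Phi(\sigma)\ge\pi^2/6-\varepsilon/4$. Then choose $\delta$, $m$, $\xi$ and $\ell$, in that order, so that $\eta\le\varepsilon/4$. These choices depend only on $\varepsilon$.

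By Eq. (11), every fitting model with $\Lambda\le\pi^2/6-\varepsilon$ has $\theta\ge1+\kappa$, where $\kappa:=\varepsilon/(2\beta)$. The instance does not depend on $\sigma$, so Eq. (11) also holds at $\sigma=0$. There $\beta=0$ and $\eta$ is no larger, which gives $\check\tau\ge1-\varepsilon$.

Bad graphs therefore give No instances, proving (b). Every instance above has $1\in\Theta^{\rm loc}(0)$, so the complete graph on four vertices proves (c). ∎

### A.8 Proof of Thm. 5

Use the compact metric on $\mathcal Z$ from Appx. A.3. Let $(\lambda_j,\varphi^j)$ enumerate all pairs consisting of a positive rational and a member of a countable dense subset of $C(\mathcal Z\times[K]\times\mathcal Y)$. Let $D_j$ be the objective in Eq. (1) at the $j$th pair.

That objective is 2-Lipschitz in $\varphi$ for the uniform norm, and $H_{\lambda,\varphi}$ is nonincreasing in $\lambda$. Since continuous $\varphi$ suffice in Eq. (1), it follows that $\inf_jD_j=\theta^+(\tau)$.

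Let $\hat D_j$ be the $j$th term in the definition of $\hat\theta_n^+$, and let $r^j$ maximize $\mathbb E_PW_j(r)$. The empirical maximum is at least $\mathbb E_nW_j(r^j)$, and $|W_j|\le b_j$. Hoeffding's inequality at the single point $r^j$ gives, for $t\ge0$,
$$\mathbb P(\hat D_j<D_j-t)\le\alpha\,2^{-j}\exp\big(-nt^2/(2b_j^2)\big).$$
Summing over $j$ at $t=0$ proves coverage. For $t>0$ the sum tends to zero as $n\to\infty$, so $\mathbb P(\hat\theta_n^+<\theta^+(\tau)-t)\to0$.

Finally, each $W_j$ is a bounded random element of the separable Banach space $C(\mathcal R)$. The law of large numbers in that space gives $\hat D_j\to D_j$ almost surely. Hence $\limsup_n\hat\theta_n^+\le\inf_jD_j=\theta^+(\tau)$ almost surely. ∎
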